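# Sharp Conditions for Oracle Inference in Panel Data with Interactive and High-dimensional Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the treatment coefficient in a partially linear panel with latent factors can be estimated as well as if the factors and nuisance functions were known. Let $\lambda$ measure factor strength, with $\lambda=T$ for pervasive factors, and let $\bar r_D,\bar r_Y$ be the two first-stage error rates. Under regularity conditions that allow unknown heteroskedasticity and serial correlation, oracle inference is possible if and only if
$$\lambda\gg 1+\sqrt{T/N},\qquad \bar r_D\bar r_Y\ll (NT)^{-1/2},\qquad \min(\bar r_D,\bar r_Y)\ll\sqrt{\lambda/N}.$$
One cross-fitted estimator covers this entire region. It needs only an upper bound on the number of factors, and $N$ and $T$ may diverge at any relative rate. The theorem of Chen, Ma and Yu (2026) requires pervasive factors, known or consistently selected ranks, $T=o(N^2)$ and $N=o(T^3)$. The third condition is new. With pervasive factors, it shows that the usual product rate of debiased machine learning suffices exactly when $N=O(T^3)$.

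*JEL Codes:* C14, C23, C38, C55

*Keywords:* Debiased machine learning; Interactive fixed effects; Lower bounds; Sample splitting; Weak factors.

## 1 Introduction

Panel studies often adjust for many observed controls while allowing units to respond differently to unobserved common shocks. Both adjustments are estimated, and their errors interact. How accurate must the first stage be, how strong the shocks, and how long the panel, before this interaction can be ignored?

Without factors, double/debiased machine learning (DML) requires the product of two first-stage errors to be small relative to the standard error (Chernozhukov et al., 2018). Chen, Ma and Yu (2026), henceforth CMY, extend DML to interactive confounding through a double projection and three-fold cross-fitting. Their main theorem gives oracle equivalence under a product rate, pervasive factors, $T=o(N^2)$ and $N=o(T^3)$. It also restricts loading-weighted and in-sample first-stage errors. Chen, Polselli and Clarke (2026) instead recover the factors from covariate averages.

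Work on the linear model of Bai (2009) addresses factor strength. Moon and Weidner (2015) allow an overstated number of strong factors. Beyhum and Gautier (2020) and Chen and Freeman (2026) obtain normal limits with non-pervasive factors. Even with pervasive factors, the sufficient conditions in Example 1 of the former and Remark 3 of the latter require $\max(N,T)=o\{\min(N,T)^2\}$. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow arbitrary strength by widening confidence intervals, and Zhu shows that some efficiency loss is then unavoidable. In cross sections, the product rate is known to be necessary when only first-stage error bounds are available (Balakrishnan, Kennedy and Wasserman, 2023; Jin, Mackey and Syrgkanis, 2025).

Our estimator keeps the unit-level splitting of CMY but replaces their projection. It builds a fixed number of proxies for each unit's loadings and computes the cross moments of both residuals with these proxies on two separate folds. It then removes the directions spanned by these moments. The proxies are diversified projections in the sense of Fan and Liao (2022). Chen and Freeman (2026) also use one equation to locate confounding in the other. Using one noisy estimate as an instrument for another follows Anatolyev and Mikusheva (2022).

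The paper has three results. First, the estimator is oracle-equivalent, with a consistent variance estimator, under the three conditions in the abstract. When $N\asymp T$ and disturbances are sub-Gaussian, any $\lambda\to\infty$ is enough. CMY require $\lambda\asymp T$, and the condition of Chen and Freeman reads $\lambda\gg T^{5/6}$ for equal strengths in the two equations.

Second, the strength condition is needed in only one equation if that equation's first stage is accurate enough. The researcher need not know which equation it is.

Third, each of the three conditions is necessary for every estimator. Hence the restriction $T=o(N^2)$ can simply be dropped, whereas $N\asymp T^3$ is a real boundary. Beyond it, one learner must converge faster than $\sqrt{T/N}$.

We use two regularity conditions that CMY do not: fourth moments in every direction, and a bound on the influence of any single unit. The results are asymptotic, and finite-sample performance is not studied.

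Section 2 gives the model and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

### Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $s_j(\cdot)$ for the $j$-th singular value. The projector onto the columns of $B$ is $P_B$, and $M_B=I-P_B$. Generic constants are denoted by $C$, and $x\lesssim_p y$ means $x=O_p(y)$. Limits are taken as $N,T\to\infty$, and the data-generating process (DGP) may change with $(N,T)$.

Call the panel *short* if $T\le N^{2/3}$ and *long* otherwise. Set
$$q=\sqrt{T/N},\qquad h=1+q,\qquad 
\tau=\begin{cases}q^2&\text{in short panels},\\ \min(q,q^2)/\log N&\text{in long panels}.\end{cases}$$

## 2 Model and Identification

### 2.1 Model and Target Parameter

For $i=1,\dots,N$ we observe $Y_i,D_i\in\mathbb R^T$ and a covariate path $X_i$. As in CMY,
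$$Y_i=D_i\theta_0+f_0(X_i)+G_Y^0C_{Y,i}+\varepsilon_i,\qquad D_i=g_0(X_i)+G_D^0C_{D,i}+\nu_i. \tag{1}$$
The target is the scalar $\theta_0$. Let $\mathcal F$ be the sigma field generated by all covariates, factors and loadings. These may depend on one another.

### 2.2 Confounding after the First Stage

Let $\hat g$ and $\hat m$ be learners for the treatment and outcome, trained on a set of units $\mathcal I_1$. For $i\notin\mathcal I_1$, put $\hat v_{D,i}=D_i-\hat g(X_i)$ and $\hat v_{Y,i}=Y_i-\hat m(X_i)$. For a nonrandom number $\vartheta$, write
$$\begin{aligned}
\hat v_{D,i}&=G_Dc_{D,i}+\delta_{D,i}+\nu_i,\\
\hat v_{Y,i}-\vartheta\hat v_{D,i}&=G_Yc_{Y,i}+\delta_{Y,i}+\varepsilon_i+(\theta_0-\vartheta)\nu_i .
\end{aligned}\tag{2}$$
Here $G_e\in\mathbb R^{T\times k_e}$ and $c_{e,1},\dots,c_{e,N}\in\mathbb R^{k_e}$ are $\mathcal F$-measurable for $e\in\{D,Y\}$. Equation (2) defines the remainders $\delta_{e,i}$, which contain first-stage errors and any factors not retained in $G_e$.

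The theory needs one such representation to exist. The estimator does not use it. Taking $\vartheta=\theta_0$ places the assumptions on the structural equation. Taking $\vartheta=0$ places them on the reduced form, as CMY do.

### 2.3 Why the Product Rate Is Not Enough

The disturbances $\nu_i$ and $\varepsilon_i$ are uncorrelated. The score $\hat v_{D,i}'A(\hat v_{Y,i}-\theta\hat v_{D,i})$ therefore identifies $\theta_0$ if $A$ removes the cross product of the two systematic components and retains the variation in $\nu_i$.

An informal calculation shows the difficulty. The average score has standard deviation of order $q$. Unknown serial correlation can disguise a change of norm $\lambda^{-1/2}$ in a factor path. A remainder of norm $\sqrt T\,\bar r$ interacts with this change to produce a bias of order $\bar r\sqrt{T/\lambda}$. This bias is linear in the first-stage error, and it is $o(q)$ only if $\bar r\ll\sqrt{\lambda/N}$. Section 4 proves that the better of the two learners must meet this bound, and that the other need not.

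## 3 Estimation

### 3.1 Five-Fold Proxy Estimator

**Algorithm 1.** Choose a fixed upper bound $K\ge1$ on $k_D$ and $k_Y$.

1. Split the units uniformly at random into five folds whose sizes differ by at most one. All randomization is independent of the DGP.

2. For each of the five cyclic assignments of the folds to roles $(\mathcal I_1,\dots,\mathcal I_5)$, do the following.

   (a) *Learners.* Train $\hat g,\hat m$ on $\mathcal I_1$ and form residuals for all other units.

   (b) *Weights.* Split $\mathcal I_2$ at random into halves. Stack the residuals as rows of $V_D,V_Y$ for the first half and of $\check V_D,\check V_Y$ for the second. Let $Q$ contain the leading $4K$ left singular vectors of
   $$\mathcal M=[V_D\check V_D',\;V_D\check V_Y',\;V_Y\check V_D',\;V_Y\check V_Y'].$$
   Let $W\in\mathbb R^{T\times 8K}$ have orthonormal columns whose span contains the columns of $[V_D'Q,\,V_Y'Q]$.

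   (c) *Moments.* Form the proxies $z_i=(\hat v_{D,i}'W,\ \hat v_{Y,i}'W)'$. Let $\hat S$ equal $I$ plus the average of $z_iz_i'$ over $\mathcal I_3\cup\mathcal I_4$. For $j=3,4$, compute
   $$\hat F_j=\frac1{|\mathcal I_j|}\sum_{i\in\mathcal I_j}\big[\hat v_{D,i}z_i'\hat S^{-1/2},\ \hat v_{Y,i}z_i'\hat S^{-1/2}\big].$$

   (d) *Operator.* In short panels set $\hat A=M_{[\hat F_3,\hat F_4]}$. In long panels set
   $$\hat A=(I+\hat F_4\hat F_3'/\tau)^{-1}=I-\hat F_4(\tau I+\hat F_3'\hat F_4)^{-1}\hat F_3'.$$

   (e) *Evaluation.* For $i\in\mathcal I_5$, record $\hat y_i=\hat v_{D,i}'\hat A\hat v_{Y,i}$ and $\hat d_i=\hat v_{D,i}'\hat A\hat v_{D,i}$.

3. Each unit has now been evaluated once. Report
$$\hat\theta=\frac{\sum_{i=1}^N\hat y_i}{\sum_{i=1}^N\hat d_i},\qquad 
\hat\sigma_\theta^2=NT\,\frac{\sum_{i=1}^N(\hat y_i-\hat\theta\hat d_i)^2}{(\sum_{i=1}^N\hat d_i)^2}.$$

If an inverse does not exist, set both outputs to zero. Under the conditions of Theorem 1, this has probability tending to zero.

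### 3.2 Why Proxies and Two Moment Folds?

Step (b) multiplies residuals of different units only, so disturbance variances do not enter the mean of $\mathcal M$. Diagonal deletion serves the same purpose in Cai et al. (2021). The weights need not estimate the factors consistently. It is enough that some combination of the proxies tracks the loadings.

Step (c) records both own-equation and cross-equation moments. The former locate the factors, up to an error caused by serial correlation. The latter locate the confounding and are free of that error. The moments of $\hat v_{Y,i}-\theta_0\hat v_{D,i}$ are linear combinations of those recorded, so no pilot estimate of $\theta_0$ is needed.

The noise in $\hat F_j$ has norm of order $q$, which may diverge in long panels. The inner product of two independent noise terms is only of order $\sqrt T/N$. The ridge $\tau$ lies above this level and below the tolerable bias $q$.

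## 4 Theory

### 4.1 Oracle Decomposition

Let $\bar r_D,\bar r_Y$ be the root-mean-square rates of the remainders, as specified in Assumption 2. We give index 1 to the equation with the smaller rate.

- If $\bar r_D\le\bar r_Y$, put $x_{1,i}=\hat v_{D,i}$, $x_{2,i}=\hat v_{Y,i}-\vartheta\hat v_{D,i}$, $b=\theta_0-\vartheta$ and $A=\hat A$.
- Otherwise Assumption 2 requires $\vartheta=\theta_0$. Put $x_{1,i}=\hat v_{Y,i}-\theta_0\hat v_{D,i}$, $x_{2,i}=\hat v_{D,i}$, $b=0$ and $A=\hat A'$.

Relabel (2) as $x_{e,i}=\mu_{e,i}+\eta_{e,i}$, where $\mu_{e,i}=G_ec_{e,i}+\delta_{e,i}$ and $e=1,2$. Define
$$u_i=x_{2,i}-bx_{1,i}=\gamma_i+\eta_{0,i},\qquad \gamma_i=\mu_{2,i}-b\mu_{1,i}.$$
In both cases $\{\eta_{0,i},\eta_{1,i}\}=\{\nu_i,\varepsilon_i\}$, and
$$\hat y_i-\theta_0\hat d_i=x_{1,i}'Au_i=\nu_i'\varepsilon_i+R_i,\qquad R_i=R_{1i}+R_{2i}+R_{3i}, \tag{3}$$
where
$$\begin{aligned}
R_{1i}&=\eta_{1,i}'(A-I)\eta_{0,i}+\mu_{1,i}'A\eta_{0,i}+\eta_{1,i}'A\gamma_i,\\
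R_{2i}&=\delta_{1,i}'A\gamma_i,\\
R_{3i}&=c_{1,i}'G_1'A\gamma_i .
\end{aligned}$$
Cross-fitting centers $R_{1i}$. The other two terms are biases.

### 4.2 Regularity Conditions

The assumptions concern the disturbances, the representation (2), and the tails.

**Assumption 1** (Disturbances). We have $|\theta_0|\le C$, and the following hold.

(a) Given $\mathcal F$, the pairs $(\nu_i,\varepsilon_i)$ are independent across $i$, with $E[\nu_i\mid\mathcal F]=0$ and $E[\varepsilon_i\mid\nu_i,\mathcal F]=0$.

(b) For all unit vectors $w$, $E[(w'\nu_i)^4\mid\mathcal F]\le C$ and $E[(w'\varepsilon_i)^4\mid\nu_i,\mathcal F]\le C$.

(c) For constants $\kappa_0,\Omega_0>0$,
$$\frac1{NT}\sum_iE[\|\nu_i\|^2\mid\mathcal F]\xrightarrow{p}\kappa_0,\qquad \frac1{NT}\sum_iE[(\nu_i'\varepsilon_i)^2\mid\mathcal F]\xrightarrow{p}\Omega_0 .$$

The disturbance covariance matrices may differ across units. They need not be stationary, banded or sparse.

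**Assumption 2** (Factors and remainders). There are deterministic sequences $\lambda\in(0,T]$ and $\bar r_D,\bar r_Y\ge0$ such that (2) holds for each fold assignment, with $|\vartheta|\le C$, $0\le k_e\le K$, and the following properties. Write $\bar r=\max(\bar r_D,\bar r_Y)$.

(a) With probability tending to one, the eigenvalues of $G_e'G_e$ lie in $[\lambda/C,CT]$ and those of $N^{-1}\sum_ic_{e,i}c_{e,i}'$ lie in $[1/C,C]$. Also $N^{-1}\sum_i\|c_{e,i}\|^4=O_p(1)$.

(b) $(NT)^{-1}\sum_{i\notin\mathcal I_1}\|\delta_{e,i}\|^2=O_p(\bar r_e^2)$, and $T\bar r^2=o(\lambda)$.

(c) Either $\vartheta=\theta_0$ or $\bar r_D\le\bar r_Y$.

Factors may have different strengths. No rank condition links the two sets of loadings. Part (b) involves out-of-sample errors only. When $\lambda=T$, its last requirement is just $\bar r\to0$.

**Assumption 3** (Tails).

(a) For each fold assignment, $\max_{e,\,i\notin\mathcal I_1}\{\|\delta_{e,i}\|^2+T\bar r^2(1+\|c_{e,i}\|^2)\}=o_p(N\tau)$.

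(b) Either $\lambda/\sqrt T\to\infty$, or $E[\exp(w'\eta)\mid\mathcal F]\le\exp(C\|w\|^2)$ for all $w$, all $i$ and $\eta\in\{\nu_i,\varepsilon_i\}$.

Part (a) prevents one unit from dominating a fold. It holds if $\bar r=O((NT)^{-1/4})$ and $N^{-1}\sum_i(\|\delta_{e,i}\|^2/T)^2=O_p(\bar r^4)$. In that case the maximum is $O_p(\sqrt T)$, and $\sqrt T=o(N\tau)$. Part (b) is automatic for pervasive factors.

### 4.3 Main Inference Results

Consider the conditions
$$\frac{\lambda}{1+\sqrt{T/N}}\to\infty, \tag{C1}$$
$$\sqrt{NT}\;\bar r_D\,\bar r_Y\to0, \tag{C2}$$
$$\sqrt{N/\lambda}\;\min(\bar r_D,\bar r_Y)\to0. \tag{C3}$$

**Theorem 1** (Oracle equivalence). *Under Assumptions 1–3 and (C1)–(C3),*
$$\sqrt{NT}(\hat\theta-\theta_0)=\frac{\kappa_0^{-1}}{\sqrt{NT}}\sum_{i=1}^N\nu_i'\varepsilon_i+o_p(1)\xrightarrow{d}N(0,\sigma_\theta^2),\qquad\sigma_\theta^2=\kappa_0^{-2}\Omega_0 .$$

The oracle score of CMY is $\nu_i'A_0\varepsilon_i$, where $A_0$ is $\mathcal F$-measurable and $\|A_0-I\|_F\le C$. Since $\sum_i\nu_i'(A_0-I)\varepsilon_i=O_p(\sqrt N)$, the two oracles agree to first order.

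To obtain the setting of CMY, take $\vartheta=0$ and $\lambda=T$, and let $c_{e,i}$ be their augmented loadings. In terms of their prediction rates, take $\bar r_D=\bar r_g$ and $\bar r_Y=\bar r_g+\bar r_m$. Their conditions then give Assumption 2 and (C1), and (C2) is their product rate. Condition (C2) implies $\min(\bar r_D,\bar r_Y)=o((NT)^{-1/4})$, so it implies (C3) whenever $N=O(\lambda^2T)$. This includes their entire growth region. Thus, given Assumptions 1(b) and 3(a), Theorem 1 covers their setting.

In long panels, (C1) can hold even when the factors are smaller than the noise in operator norm. It asks that the squared singular values of the factor component exceed $N+\sqrt{NT}$ in order. The squared operator norm of the noise is at least of order $N+T$ for i.i.d. disturbances.

**Theorem 2** (Variance estimation). *Under the conditions of Theorem 1, $\hat\sigma_\theta^2\xrightarrow{p}\sigma_\theta^2$.*

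The interval $\hat\theta\pm z_{1-\alpha/2}\hat\sigma_\theta/\sqrt{NT}$ therefore has limiting coverage $1-\alpha$ along every admissible sequence of DGPs. This includes sequences in which $\theta_0$ drifts to zero.

**Corollary 1** (Factors of arbitrary strength in one equation). *Let $G_D,G_Y$ be nonrandom and let the loadings be uniformly bounded. Suppose Assumptions 1–3 hold with $\vartheta=\theta_0$ and the second alternative in Assumption 3(b), except that no lower bound is imposed on the eigenvalues of $G_Y'G_Y$. If (C1) holds and*
$$\sqrt{NT}\,\bar r_D\big(\bar r_Y+\sqrt{h/T}\big)\to0,$$
*then the conclusions of Theorems 1 and 2 hold. The same is true with $D$ and $Y$ interchanged.*

The displayed condition holds for every panel shape if there are no controls, or if $\bar r=O((NT)^{-1/2})$.

### 4.4 Necessity of the Conditions

**Theorem 3** (Necessity). *Let $\lambda\in(0,T]$ and $\bar r_D,\bar r_Y\ge0$ satisfy $T\bar r^2=o(\lambda)$ and $T\bar r^2\log N=o(N\tau)$. Suppose one of (C1)–(C3) fails. Fix $s>0$ and any estimator $\tilde\theta$, which may depend on $(\lambda,\bar r_D,\bar r_Y)$. Then there is a sequence of DGPs and first-stage fits such that:*

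*(i) the disturbances are Gaussian, and Assumptions 1–3 hold with these rates, $K=1$, $\vartheta=\theta_0$ and $\kappa_0=\Omega_0=1$;*

*(ii) $\sqrt{NT}(\tilde\theta-\theta_0)$ does not converge in distribution to $N(0,s^2)$.*

Taking $s=1$ rules out oracle inference. Other values show that accepting a larger variance does not restore a normal limit. The side condition involving $\log N$ holds whenever $\bar r=O((NT)^{-1/4})$.

For example, let the factors be pervasive and let $N=T^5$. Two learners with rate $T^{-7/4}$ satisfy the product rate, since $(NT)^{-1/4}=T^{-3/2}$. Yet no estimator is oracle-equivalent over this class. If either learner improves to $o(T^{-2})$, Algorithm 1 is oracle-equivalent.

Necessity is relative to Assumptions 1–3, which describe the learners only through their errors. Knowledge of sparsity or smoothness, or independence between covariates and loadings, could help. The necessity of (C2) is the panel version of the cross-sectional results cited in Section 1. That of (C1) is in the spirit of Zhu (2019). To our knowledge, neither (C3) nor the joint sufficiency of the three conditions has appeared before.

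## 5 Conclusion

Three conditions govern oracle inference with interactive and high-dimensional confounding. They are a factor-strength threshold, the DML product rate, and a bound that links the better learner to factor strength. The shape of the panel matters only through these conditions. Like CMY, we take the first-stage rates as given and maintain strict exogeneity. Predetermined regressors, growing ranks and versions of the algorithm with fewer folds remain open.

## Appendix A: Proofs of the Inference Results

Theorems 1 and 2 follow from Proposition A.1, which controls the score, and Proposition A.2, which controls the denominator. These rest on three lemmas. Lemma A.1 shows that the proxies recover the loadings. Lemma A.2 shows that the proxy moments capture the factors and the confounding. Lemma A.3 transfers these bounds to $\hat A$. The conditions of Theorem 1 are maintained.

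**Preliminaries.** Put
$$a_e=\sqrt T\,\bar r_e,\qquad \sigma_e=\sqrt\tau+a_e+\sqrt{h/\lambda},\qquad \bar\delta=\max_{e,\,i\notin\mathcal I_1}\|\delta_{e,i}\|.$$
Then $a_1\le a_2=o(\sqrt\lambda)$ and $h=o(\lambda)$. The definition of $\tau$ gives
$$\tau=o(q),\qquad h\tau\le2q^2,\qquad \sqrt T=o(N\tau),\qquad N\tau\le T. \tag{A.1}$$
In long panels it also gives $\sqrt N=o(N\tau)$.

Condition (C2) says $a_1^2\le a_1a_2=o(q)$. Moreover $a_1\sqrt{h/\lambda}=o(q)$. This follows from (C3) when $q\le1$, and from $a_1=o(\sqrt q)$ when $q>1$. Together with Assumption 3(a), these facts yield
$$\sigma_1^2=o(h),\qquad \sigma_1\sqrt\tau=o(q),\qquad a_1\sigma_2=o(q),\qquad \sigma_2^2+\bar\delta^2=o_p(N\tau). \tag{A.2}$$

Fix a fold assignment and let $\mathcal J=\mathcal I_3\cup\mathcal I_4$. We use three nested sigma fields.

- $\mathcal H_0$ is generated by $\mathcal F$, the set $\mathcal I_1$, its data and any learner randomization.
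- $\mathcal H$ adds the two halves of $\mathcal I_2$, their data and the set $\mathcal I_5$.
- $\mathcal G$ adds the sets $\mathcal I_3,\mathcal I_4$ and their data.

All $\mu_{e,i}$ are $\mathcal H_0$-measurable, and $W$ is $\mathcal H$-measurable. Disturbances not yet revealed keep their conditional law given $\mathcal F$. Conditional moment bounds are converted to $O_p$ bounds by Markov's inequality. Write
$$\bar E[\xi]=|\mathcal J|^{-1}\sum_{i\in\mathcal J}E[\xi_i\mid\mathcal H].$$

Let $\xi_i$, $i\in\mathcal K$, be independent random matrices, and let $\mathcal I$ be an independent simple random subset of $\mathcal K$ of size $n$. Then
$$E\Big\|\frac1n\sum_{i\in\mathcal I}\xi_i-\frac1{|\mathcal K|}\sum_{i\in\mathcal K}E\xi_i\Big\|_F^2\le\frac1{n|\mathcal K|}\sum_{i\in\mathcal K}E\|\xi_i\|_F^2. \tag{A.3}$$
To see this, split each $\xi_i$ into its mean and a centered part, and apply the variance formula for sampling without replacement to the means.

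By (A.3), the loading Gram matrices of each fold and half-fold are within $O_p(N^{-1/2})$ of their full-sample values. Assumption 2(a) also gives $\max_i\|c_{e,i}\|^2=O_p(\sqrt N)$. If $k_e=0$, all terms involving $G_e$ are absent.

**Proof of Theorem 1.** Assumption 1(b) gives $E[\|\nu_i\|^4\mid\mathcal F]\le CT^2$ and $E[(\nu_i'\varepsilon_i)^4\mid\mathcal F]\le CT^2$. Chebyshev's inequality and the conditional Lyapunov theorem imply
$$\frac1{NT}\sum_i\|\nu_i\|^2\xrightarrow{p}\kappa_0,\quad \frac1{NT}\sum_i(\nu_i'\varepsilon_i)^2\xrightarrow{p}\Omega_0,\quad \frac1{\sqrt{NT}}\sum_i\nu_i'\varepsilon_i\xrightarrow{d}N(0,\Omega_0). \tag{A.4}$$
Apply Propositions A.1 and A.2 to the five assignments. They give $(NT)^{-1}\sum_i\hat d_i\xrightarrow{p}\kappa_0$ and $\sum_iR_i=o_p(\sqrt{NT})$. The result follows from (3). ∎

**Proof of Theorem 2.** Let $\rho_i=\hat d_i-\|\nu_i\|^2$. Then
$$\hat y_i-\hat\theta\hat d_i-\nu_i'\varepsilon_i=R_i-(\hat\theta-\theta_0)(\|\nu_i\|^2+\rho_i).$$
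By the two propositions and Theorem 1, the sum of squares of the right side is
$$o_p(NT)+O_p\big((NT)^{-1}\big)\{O_p(NT^2)+o_p(N^2T^2)\}=o_p(NT).$$
Now use (A.4), the triangle inequality in $\mathbb R^N$, and the limit of the denominator. ∎

**Lemma A.1** (Proxies). *For $e=1,2$, there is an $\mathcal H$-measurable matrix $w_e\in\mathbb R^{T\times k_e}$ with columns in the span of $W$ such that $w_e'G_e=I$ with probability tending to one, and*
$$\|w_e\|^2\lesssim_p h/\lambda,\qquad \bar E\|w_e'\delta_e\|^2\lesssim_p a_e^2/\lambda .$$

*Proof.* On the first half of $\mathcal I_2$, stack $x_{e,i},c_{e,i},\delta_{e,i},\eta_{e,i}$ as rows of $\mathbf X_e,\mathbf C_e,\boldsymbol\Delta_e,\mathbf N_e$. Then $\mathbf X_e=\mathbf C_eG_e'+\mathbf U_e$, where $\mathbf U_e=\boldsymbol\Delta_e+\mathbf N_e$. A check mark denotes the second half.

*Step 1: noise bounds.* For $e,f\in\{1,2\}$, we claim that
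$$\|\mathbf N_e\check{\mathbf N}_f'\|=o_p(N\lambda),\qquad\|\mathbf N_e\|^2\lesssim_p Nh\lambda. \tag{A.5}$$
Suppose first that $\lambda/\sqrt T\to\infty$. Second moments give $\|\mathbf N_e\check{\mathbf N}_f'\|_F\lesssim_pN\sqrt T$. The conditional mean of $\mathbf N_e'\mathbf N_e$ has operator norm at most $CN$. The deviation from this mean has Frobenius norm $O_p(\sqrt N\,T)=O_p(Nq\sqrt T)$. Both claims follow.

Now take the sub-Gaussian alternative. An $n\times d$ matrix with independent centered sub-Gaussian rows of scale $\varsigma$ has norm $O_p(\varsigma(\sqrt n+\sqrt d))$, by a union bound over $1/4$-nets of the two unit spheres. Hence $\|\mathbf N_e\|\lesssim_p\sqrt N h$. Applying the same bound conditionally on $\check{\mathbf N}_f$ gives $\|\mathbf N_e\check{\mathbf N}_f'\|\lesssim_p\sqrt N\|\check{\mathbf N}_f\|\lesssim_pNh$. Since $h=o(\lambda)$, (A.5) follows.

For any $B$ determined by $\mathcal H_0$ and the partition, $\|\mathbf N_eB\|_F\lesssim_p\sqrt N\|B\|_F$. Thus, for any $\mathcal F$-measurable projector $P$ of rank at most $2K$,
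$$\|\mathbf U_e(I-P)\check{\mathbf U}_f'\|\le\|\mathbf N_e\check{\mathbf N}_f'\|+O_p\{N(1+a_2)^2\}=o_p(N\lambda). \tag{A.6}$$

*Step 2: the span of $Q$.* Let $P$ project onto the columns of $[G_1,G_2]$. By (A.6), $\mathbf X_e\check{\mathbf X}_f'$ is within $o_p(N\lambda)$ of $\mathbf X_eP\check{\mathbf X}_f'$. The columns of the latter lie in the span of $[\mathbf X_1P,\mathbf X_2P]$, which has dimension at most $4K$.

The pairs $(V_D,V_Y)$ and $(\mathbf X_1,\mathbf X_2)$ are linear combinations of each other with bounded coefficients. Therefore $\|M_Q\mathcal M\|=s_{4K+1}(\mathcal M)=o_p(N\lambda)$, and so $\|M_Q\mathbf X_e\check{\mathbf X}_e'\|=o_p(N\lambda)$.

Fix $e$ and drop it from the matrices. Let $\Gamma=G'G$ and
$$\mathbf B=\mathbf XG\Gamma^{-1}=\mathbf C+\mathbf UG\Gamma^{-1}.$$
The last term has norm $O_p\{\sqrt N(1+a_2)/\sqrt\lambda\}=o_p(\sqrt N)$. Hence all singular values of $\mathbf B$ and $\check{\mathbf B}$ are of exact order $\sqrt N$. Taking $P=P_G$ in (A.6) gives $\|\mathbf X\check{\mathbf X}'-\mathbf B\Gamma\check{\mathbf B}'\|=o_p(N\lambda)$. It follows that
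$$\|M_Q\mathbf B\|\le\frac{\|M_Q\mathbf B\Gamma\check{\mathbf B}'\|}{s_{k_e}(\Gamma)\,s_{k_e}(\check{\mathbf B})}=o_p(\sqrt N),\qquad \|(\mathbf B'P_Q\mathbf B)^{-1}\|\lesssim_pN^{-1}.$$

*Step 3: the weights.* Define $\Phi=P_Q\mathbf B(\mathbf B'P_Q\mathbf B)^{-1}\Gamma^{-1}$ and $w=\mathbf X'\Phi$. The columns of $w$ lie in the span of $W$, and $G'w=\Gamma\mathbf B'\Phi=I$. Consequently
$$w=G\Gamma^{-1}+M_G\mathbf U'\Phi,\qquad\|\Phi\|\lesssim_p(\lambda\sqrt N)^{-1}.$$
By (A.5), $\|w\|^2\lesssim_p\lambda^{-1}+(a_2^2+h\lambda)/\lambda^2=O(h/\lambda)$.

Finally, let $B$ have columns $\delta_{e,i}$, $i\notin\mathcal I_1$. Then
$$\|w'B\|_F\le\|G\Gamma^{-1}\|\|B\|_F+\|\Phi\|\|\mathbf UM_GB\|_F\lesssim_p\Big(\frac1{\sqrt\lambda}+\frac{1+a_2}\lambda\Big)\|B\|_F\lesssim_p\frac{\sqrt N a_e}{\sqrt\lambda}.$$
This proves the last claim. ∎

We next define the population moments. Let
$$S=I+\bar E[zz'],\qquad\zeta_i=S^{-1/2}z_i,\qquad F=\bar E[\hat v_D\zeta',\ \hat v_Y\zeta'].$$
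Write $\zeta_i=\bar\zeta_i+\tilde\zeta_i$ with $\bar\zeta_i=E[\zeta_i\mid\mathcal H]$. The normalization by $S$ and Assumption 1(b) give
$$\bar E\|\zeta\|^2\le16K,\qquad E[\|\tilde\zeta_i\|^4\mid\mathcal H]\le C. \tag{A.7}$$
Set $\Lambda=\hat A$ in short panels and $\Lambda=(I+FF'/\tau)^{-1/2}$ in long panels. In both cases $\Lambda$ is symmetric and $\|\Lambda\|\le1$.

**Lemma A.2** (Factors and confounding). *Let $H=|\mathcal I_5|^{-1}\sum_{i\in\mathcal I_5}\gamma_ic_{1,i}'$. Then*
$$\|\Lambda G_e\|\lesssim_p\sigma_e,\qquad \frac1N\sum_{i\notin\mathcal I_1}\big(\|\Lambda\mu_{e,i}\|^2+\|\Lambda\gamma_i\|^2\big)\lesssim_p\sigma_2^2,\qquad\|\Lambda H\|\lesssim_p\sqrt\tau+\frac{a_1\sigma_2}{\sqrt\lambda}.$$

*Proof.* We first show that $\|\Lambda F\|\lesssim_p\sqrt\tau$. In long panels this follows from the definition of $\Lambda$.

In short panels, $\Lambda$ annihilates the average of $[\hat v_{D,i}\zeta_i',\hat v_{Y,i}\zeta_i']$ over $\mathcal J$, whose conditional mean is $F$. Write either residual as $\mu_i+\eta_i$, its systematic part plus its disturbance. The random part of its product with $\zeta_i'$ is $\eta_i\zeta_i'+\mu_i\tilde\zeta_i'$. This has conditional second moment at most $C\{T(1+\|\bar\zeta_i\|^2)+\|\mu_i\|^2\}$, which averages to $O_p(T)$. Independence gives $\|\Lambda F\|^2\lesssim_pT/N=\tau$.

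Define
$$p_{e,i}=w_e'x_{e,i}=\bar p_{e,i}+w_e'\eta_{e,i},\qquad\bar p_{e,i}=c_{e,i}+w_e'\delta_{e,i}.$$
By Lemma A.1, $p_{e,i}=\beta_e'z_i$ for an $\mathcal H$-measurable $\beta_e$ with $\|\beta_e\|\le C\|w_e\|=o_p(1)$. Moreover,
$$\|S^{1/2}\beta_e\|_F^2=\|\beta_e\|_F^2+\bar E\|p_e\|^2=O_p(1).$$
For $x\in\{x_1,x_2,u\}$, the matrix $\bar E[xp_e']$ therefore equals $F$ times an $O_p(1)$ matrix. Thus
$$\|\Lambda\bar E[xp_e']\|\lesssim_p\sqrt\tau. \tag{A.8}$$

The own-equation moment is
$$\bar E[x_ep_e']=G_e\bar E[c_e\bar p_e']+\bar E[\delta_e\bar p_e']+\bar E[\eta_e\eta_e']w_e .$$
The matrix $\bar E[c_e\bar p_e']=\bar E[c_ec_e']+o_p(1)$ has an $O_p(1)$ inverse. The other two terms have norms $O_p(a_e)$ and $O_p(\sqrt{h/\lambda})$. With (A.8), this proves the first claim. The second follows from the first and Assumption 2.

Because $\eta_{0,i}$ and $\eta_{1,i}$ are uncorrelated, the cross-equation moment has no disturbance term:
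$$\bar E[up_1']=\bar E[\gamma c_1']+\bar E[\gamma\delta_1'w_1].$$
By (A.8), Lemma A.1 and the Cauchy–Schwarz inequality,
$$\|\Lambda\bar E[\gamma c_1']\|\lesssim_p\sqrt\tau+\sigma_2a_1/\sqrt\lambda.$$

It remains to pass from $\mathcal J$ to $\mathcal I_5$. Apply (A.3) conditionally on $\mathcal H_0$. The averages of $c_{e,i}c_{1,i}'$ over these two sets differ by $O_p(N^{-1/2})$. Those of $\delta_{e,i}c_{1,i}'$ differ by $O_p(\bar\delta N^{-1/2})$. Hence
$$\|\Lambda(H-\bar E[\gamma c_1'])\|\lesssim_p(\sigma_2+\bar\delta)/\sqrt N=o_p(\sqrt\tau)$$
by (A.2). ∎

**Lemma A.3** (The operator). *Let $B_1,B_2$ be $\mathcal H$-measurable matrices with $T$ rows and any numbers of columns. For $A\in\{\hat A,\hat A'\}$:*

*(a) $\|B_1'AB_2\|_*\lesssim_p\|\Lambda B_1\|_F\|\Lambda B_2\|_F$;*

*(b) $\|AB_1\|_F^2\lesssim_p\dfrac T{N\tau}\|\Lambda B_1\|_F^2$;*

*(c) $\|A-I\|_*=o_p(\sqrt T)$.*

*Proof.* In short panels, $A=\Lambda=\Lambda^2$ is a projector of codimension at most $64K$. The claims then follow from $\|XY\|_*\le\|X\|_F\|Y\|_F$. Consider long panels, where $\Lambda$ is $\mathcal H$-measurable.

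*Step 1: normalization.* Split $z_i=\bar z_i+\tilde z_i$ as above. The average of $\|\tilde z_i\|^2$ over $\mathcal J$ is $O_p(1)$. Also,
$$z_iz_i'\preceq2\bar z_i\bar z_i'+2\tilde z_i\tilde z_i',\qquad \bar z_i\bar z_i'\preceq2z_iz_i'+2\tilde z_i\tilde z_i'.$$
So both $S$ and $\hat S$ lie within $O_p(1)$ factors of $I+\bar E[\bar z\bar z']$ in the positive semidefinite order. It follows that $\Psi=I_2\otimes S^{1/2}\hat S^{-1}S^{1/2}$ satisfies $\|\Psi\|+\|\Psi^{-1}\|=O_p(1)$.

Let $F_j$ be the average of $[\hat v_{D,i}\zeta_i',\hat v_{Y,i}\zeta_i']$ over $\mathcal I_j$. Then $\hat F_4\hat F_3'=F_4\Psi F_3'$.

*Step 2: moment errors.* By Lemma A.2, Assumption 3(a) and $\sqrt N=o(N\tau)$,
$$\omega^2:=1+\max_{e,i}\|\Lambda\mu_{e,i}\|^2\lesssim_p1+\Big(\tau+\frac h\lambda\Big)\sqrt N+a_2^2\max_{e,i}\|c_{e,i}\|^2+\bar\delta^2=o_p(N\tau).$$
For either residual $\mu_i+\eta_i$, write
$$(\mu_i+\eta_i)\zeta_i'=\{\eta_i\zeta_i'-E[\eta_i\zeta_i'\mid\mathcal H]\}+\{\mu_i\zeta_i'+E[\eta_i\zeta_i'\mid\mathcal H]\}.$$
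Accordingly $F_j-F=\Xi_j+\Delta_j$. Here $\Xi_j$ is the fold average of the first bracket. The matrix $\Delta_j$ is the fold average of the second bracket minus its $\bar E$-mean.

We have $\|E[\eta_i\zeta_i'\mid\mathcal H]\|_F=\|E[\eta_i\tilde\zeta_i'\mid\mathcal H]\|_F\le C$. Thus (A.3) and (A.7) give
$$\|\Lambda\Delta_j\|_F^2\lesssim_p\omega^2/N=o_p(\tau). \tag{A.9}$$
Now condition on $\mathcal H$, the partition, and the data in the other moment fold. The summands of $\Xi_j$ are then independent and centered. For any $B$ fixed by this conditioning, Assumption 1(b) and (A.7) give
$$\|B'\Xi_j\|_F\lesssim_p\|B\|_F/\sqrt N. \tag{A.10}$$

Let $Z_j=\Lambda(F_j-F)/\sqrt\tau$. We claim that, for $\mathcal H$-measurable $B$,
$$\|B'Z_j\|_F=o_p(1)\|B\|_F,\qquad\|Z_j\|_F^2\lesssim_p\frac T{N\tau},\qquad\|Z_3'Z_4\|=o_p(1). \tag{A.11}$$
The first two statements follow from (A.1), (A.9) and (A.10). For the third, expand
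$$\tau Z_3'Z_4=(F_3-F)'\Lambda^2\Xi_4+\Xi_3'\Lambda^2\Delta_4+\Delta_3'\Lambda^2\Delta_4 .$$
By (A.9) and (A.10), the three terms are $O_p(\sqrt T/N)$, $o_p(\sqrt{\tau/N})$ and $o_p(\tau)$. Each is $o_p(\tau)$ by (A.1).

*Step 3: inversion.* Put $\Pi=\Lambda F/\sqrt\tau$, so that $\Lambda^2+\Pi\Pi'=I$. Then
$$\Lambda(I+\hat F_4\hat F_3'/\tau)\Lambda=I+L_4\Theta L_3',\qquad L_j=[\Pi,Z_j],\qquad\Theta=\begin{pmatrix}\Psi-I&\Psi\\ \Psi&\Psi\end{pmatrix}.$$
By (A.11),
$$I+\Theta L_3'L_4=\begin{pmatrix}I+(\Psi-I)\Pi'\Pi&0\\ \Psi\Pi'\Pi&I\end{pmatrix}+o_p(1).$$
The upper-left block has inverse $I-(\Psi-I)\Pi'(\Lambda^2+\Pi\Psi\Pi')^{-1}\Pi$. This inverse is $O_p(1)$, because
$$\Lambda^2+\Pi\Psi\Pi'\succeq\min(1,\|\Psi^{-1}\|^{-1})\,I.$$
Hence $\Upsilon=(I+\Theta L_3'L_4)^{-1}\Theta$ exists with probability tending to one and is $O_p(1)$. The Woodbury identity gives
$$\hat A=\Lambda(I-L_4\Upsilon L_3')\Lambda .$$

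By (A.11), $\|L_j'\Lambda B\|_F\lesssim_p\|\Lambda B\|_F$ for $\mathcal H$-measurable $B$, and $\|L_j\|^2\lesssim_pT/(N\tau)$. Parts (a) and (b) follow. Finally, $\hat A-I$ has rank at most $32K$, and $\|\hat A\|\lesssim_pT/(N\tau)=o(\sqrt T)$. This gives (c). ∎

**Proposition A.1** (Score). *We have $\sum_{i\in\mathcal I_5}R_i=o_p(\sqrt{NT})$ and $\sum_{i\in\mathcal I_5}R_i^2=o_p(NT)$.*

*Proof.* All sums run over $\mathcal I_5$. Note that $Nq=\sqrt{NT}$.

Given $\mathcal G$, the $R_{1i}$ are independent and centered. By Assumption 1(b), Lemmas A.2 and A.3, and (A.2),
$$\begin{aligned}
\sum_iE[R_{1i}^2\mid\mathcal G]&\le C\sum_i\big(\|A-I\|_F^2+\|A'\mu_{1,i}\|^2+\|A\gamma_i\|^2\big)\\
&=o_p(NT)+O_p(T\sigma_2^2/\tau)=o_p(NT).
\end{aligned}$$
This proves both claims for $R_{1i}$.

The nuclear norm dominates the sum of the absolute diagonal entries. Apply Lemma A.3(a) to the matrices with columns $\delta_{1,i}$ and $\gamma_i$. This gives
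$$\sum_i|R_{2i}|\lesssim_pNa_1\sigma_2=o(Nq),$$
which proves both claims for $R_{2i}$.

The matrix $H$ is $\mathcal H$-measurable. Lemmas A.2 and A.3(a) therefore give
$$\Big|\sum_iR_{3i}\Big|=|\mathcal I_5|\,|\operatorname{tr}(G_1'AH)|\lesssim_pN\Big(\sigma_1\sqrt\tau+\frac{\sigma_1}{\sqrt\lambda}a_1\sigma_2\Big)=o(Nq).$$
For the sum of squares, let $B$ have columns $\|c_{1,i}\|\gamma_i$. The fourth-moment bound on the loadings and Lemma A.2 give
$$\|\Lambda B\|_F^2\lesssim_pN(\sigma_2^2+\bar\delta^2)=o_p(N^2\tau).$$
Hence, using $h\tau\le2q^2$,
$$\sum_iR_{3i}^2\le\|G_1'AB\|_F^2\lesssim_p\sigma_1^2\|\Lambda B\|_F^2=o_p(N^2h\tau)=o_p(NT).\qquad∎$$

**Proposition A.2** (Denominator). *We have $\sum_{i\in\mathcal I_5}\big|\hat d_i-\|\nu_i\|^2\big|=o_p(NT)$.*

*Proof.* Write $\hat v_{D,i}=\mu_i+\nu_i$. Each summand is at most
$$|\nu_i'(\hat A-I)\nu_i|+(\|\nu_i\|+\|\mu_i\|)(\|\hat A\mu_i\|+\|\hat A'\mu_i\|).$$
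Given $\mathcal G$, the first term has mean at most $C\|\hat A-I\|_*=o_p(\sqrt T)$. For the second term, $\sum_i(\|\nu_i\|^2+\|\mu_i\|^2)=O_p(NT)$. Lemmas A.2 and A.3(b) give $\sum_i(\|\hat A\mu_i\|^2+\|\hat A'\mu_i\|^2)=o_p(NT)$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Corollary 1.** It suffices to show that every subsequence has a further subsequence on which Theorem 1 applies.

Let $\ell=h+T\bar r_Y^2$. Then $\ell=o(\lambda)$, and $\ell=o(N\tau)$ by (A.1) and Assumption 3(a). Rotate the loadings so that $G_Y$ has orthogonal columns. Pass to a subsequence on which $k_Y$ is constant and each squared column norm, divided by $\ell$, either stays bounded or diverges.

Move the factors of the first kind into $\delta_{Y,i}$. Replace $\bar r_Y$ by $\sqrt{\ell/T}$. Replace $\lambda$ by the minimum of $\lambda$ and the retained squared column norms. Then $\ell=o(\lambda)$ still holds, which gives Assumption 2 and (C1).

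Assumption 3(a) holds because the loadings are bounded and $\ell=o(N\tau)$. The rate condition in the corollary gives (C2). It also gives $\sqrt N\,\bar r_D\to0$, and hence (C3). The argument with $D$ and $Y$ interchanged is identical. ∎

## Appendix B: Proof of Theorem 3

The proof hides a shift in $\theta_0$ behind a rank-one term in a random direction. The following lemma uses the standard second-moment method for spiked covariance matrices, as in Cai and Ma (2013). The perturbation has trace zero, so the distance is of order $c^2$ while the shift is of order $c$.

**Lemma B.1.** *Let $2\le d\le n$ and $t=c/\sqrt{nd}$. Let $J$ be a symmetric $2\times2$ matrix with $\|J\|\le2$. Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$ and put $H_v=I_d-d\,vv'$. Let $\mathbb Q_1$ be the law, averaged over $v$, of $n$ independent draws from $N(0,I_{2d}+tJ\otimes H_v)$. Let $\mathbb Q_0$ be the law of $n$ independent draws from $N(0,I_{2d})$. There are absolute constants $c_0,C_0>0$ such that the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ is at most $C_0c^2$ for $0<c\le c_0$.*

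*Proof.* Let $\tilde v$ be an independent copy of $v$. Put $Z=\sqrt d\,v'\tilde v$ and $B=t^2J^2\otimes H_vH_{\tilde v}$. Since $\|tJ\otimes H_v\|\le2c$, Gaussian integration gives, for small $c$,
$$1+\chi^2(\mathbb Q_1\|\mathbb Q_0)=E\det(I-B)^{-n/2}.$$
For $\|B\|\le1/2$, the power series of the logarithm yields $-\log\det(I-B)\le\operatorname{tr}B+\|B\|_F^2$. Direct calculation gives
$$\operatorname{tr}(H_vH_{\tilde v})=d(Z^2-1),$$
$$\|H_vH_{\tilde v}\|_F^2=d+2d(d-2)+d(d-2)^2Z^2\le d^3(1+Z^2).$$
Thus $1+\chi^2\le Ee^{L}$, where
$$L=\tfrac12c^2\operatorname{tr}(J^2)(Z^2-1)+16c^4(1+Z^2).$$
The variable $Z$ is a normalized sum of independent signs. It is therefore sub-Gaussian uniformly in $d$, with $EZ^2=1$. Hence $EL=32c^4$, and $E[L^2e^{|L|}]\le Cc^4$ for small $c$. The inequality $e^L\le1+L+L^2e^{|L|}$ gives $\chi^2\le Cc^4$. Total variation is at most $\sqrt{\chi^2}$. ∎

**Proof of Theorem 3.** Take $X_{it}=(i,t)$ and $\hat g=\hat m=0$. With $\vartheta=\theta_0$, the remainders $\delta_{D,i}=g_0(X_i)$ and $\delta_{Y,i}=f_0(X_i)$ can then be any arrays. Let $\Phi_0$ be the standard normal distribution function. Fix $c\le\min(c_0,1/8)$ so small that
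$$1/2-\Phi_0(-c/s)>C_0c^2. \tag{B.1}$$

Along a subsequence, we construct two priors over factors, loadings, remainders and disturbance covariances. The null prior has $\theta_0=0$, and the alternative prior has $\sqrt{NT}\theta_0\to c$. The resulting laws of the data will be within $C_0c^2$ in total variation.

Given a draw from either prior, all $\nu_i$ and $\varepsilon_i$ are independent centered Gaussian vectors. In Cases 1 and 2, $t=c/\sqrt{NT}$, and the null has no factors, zero remainders and identity disturbance covariances.

*Case 1: (C1) fails.* Pass to a subsequence with $\lambda=O(h)$ on which either always $T\le N$ or always $T>N$. The remainders are zero.

If $T\le N$, take $(d,n)=(T,N)$, $\theta_0=t$ and $G_D=G_Y=v/2$. Let $(c_{D,i},c_{Y,i})$ be i.i.d. standard bivariate normal with correlation $-4tT$. Set
$$\operatorname{Var}(\nu_i)=I-\tfrac14vv',\qquad\operatorname{Var}(\varepsilon_i)=(1-t^2)I+(2t^2T-\tfrac14)vv'.$$
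Given $v$, the pairs $(D_i,Y_i)$ are i.i.d. Gaussian, with $\operatorname{Var}(D_i)=\operatorname{Var}(Y_i)=I$ and $\operatorname{Cov}(D_i,Y_i)=tH_v$. Lemma B.1 applies. The strength requirement holds because $\|G_e\|^2=1/4$ and $\lambda=O(1)$.

If $T>N$, take $(d,n)=(N,T)$, $\theta_0=t/(1-t)$ and $c_{D,i}=c_{Y,i}=\sqrt Nv_i$. Draw $G_D\sim N(0,tI_T)$ and put $G_Y=-(1+\theta_0)G_D$. Set
$$\operatorname{Var}(\nu_i)=(1-t)I,\qquad\operatorname{Var}(\varepsilon_i)=(1-t-t\theta_0)I.$$
Given $v$, the $T$ cross sections of $(D,Y)$ are i.i.d. $N(0,I_{2N}+tJ\otimes H_v)$ with
$$J=\begin{pmatrix}-1&1\\1&-1\end{pmatrix}.$$
Lemma B.1 applies. The strength requirement holds because $\|G_e\|^2/(cq)\xrightarrow{p}1$ and $\lambda=O(q)$.

*Case 2: (C2) fails.* Pass to a subsequence with $t=O(\bar r_D\bar r_Y)$. Put $\varrho_e=\bar r_e\sqrt{t/(\bar r_D\bar r_Y)}$, so that $\varrho_e=O(\bar r_e)=o(1)$ and $\varrho_D\varrho_Y=t$.

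The alternative has $\theta_0=t$ and no factors. With independent $\xi_i\sim N(0,I_T)$, set $\delta_{D,i}=\varrho_D\xi_i$ and $\delta_{Y,i}=-\varrho_Y\xi_i$, and let
$$\operatorname{Var}(\nu_i)=(1-\varrho_D^2)I,\qquad\operatorname{Var}(\varepsilon_i)=(1+t^2-\varrho_Y^2)I.$$
All entries of $D$ and $Y$ are then independent standard normal, exactly as under the null.

*Case 3: (C1) and (C2) hold but (C3) fails.* Pass to a subsequence with $\sqrt{\lambda/N}=O\{\min(\bar r_D,\bar r_Y)\}$. Condition (C2) gives $\lambda q\to0$. Since $\lambda\to\infty$, eventually $T<N$.

Take $(d,n)=(T-1,N)$ and $\theta_0=t=c/\sqrt{Nd}$. Fix $G\in\mathbb R^T$ with $\|G\|^2=\lambda$. Draw $v$ as in Lemma B.1, using an orthonormal basis of the orthogonal complement of $G$. Put $p=v/(4\sqrt\lambda)$, and let $\phi$ be the smallest positive root of
$$\phi(1-\phi^2)=16\lambda td.$$
Since $td\le cq$, we have $\phi=O(\lambda q)\to0$.

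Let $(c_{D,i},c_{Y,i})$ be i.i.d. standard bivariate normal with correlation $\phi$, and set
$$G_D=G_Y=G+p,\qquad\delta_{D,i}=-\phi\,p\,c_{Y,i},\qquad\delta_{Y,i}=-\phi\,p\,c_{D,i}.$$
The remainders have the required size, because
$$\frac1{NT}\sum_i\|\delta_{e,i}\|^2=O_p\Big(\frac{\phi^2}{\lambda T}\Big)=O_p\Big(\frac\lambda N\Big)=O_p(\bar r_e^2).$$
The two systematic components are
$$Gc_{D,i}+p(c_{D,i}-\phi c_{Y,i})\qquad\text{and}\qquad Gc_{Y,i}+p(c_{Y,i}-\phi c_{D,i}).$$
Given $v$, their cross-covariance is $\phi GG'-\phi(1-\phi^2)pp'=\phi GG'-td\,vv'$. Each has covariance $GG'+\Sigma$, where
$$\Sigma=(1-\phi^2)(Gp'+pG'+pp'),\qquad\|\Sigma\|\le\tfrac14+\tfrac1{16\lambda}.$$
We absorb $\Sigma$ into the serial correlation by choosing
$$\operatorname{Var}(\nu_i)=I-\Sigma,\qquad\operatorname{Var}(\varepsilon_i)=(1-t^2)I+2t^2d\,vv'-\Sigma .$$
Let $\beta=(1+2t\phi+t^2)^{1/2}$. Given $v$, the pairs $(D_i,Y_i)$ are i.i.d. Gaussian with
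$$\operatorname{Var}(D_i)=I+GG',\qquad\operatorname{Var}(Y_i)=I+\beta^2GG',$$
$$\operatorname{Cov}(D_i,Y_i)=(t+\phi)GG'+t(I-d\,vv').$$

For the null, take $G_D=G$, $G_Y=\beta G$, zero remainders and identity disturbance covariances. Let the loadings be standard bivariate normal with correlation $(t+\phi+t/\lambda)/\beta\to0$. The variances of $D_i$ and $Y_i$ are as above, and their cross-covariance is $(t+\phi)GG'+tP_G$.

Under the two priors, the coordinates along $G$ have the same law and are independent of the remaining coordinates. Lemma B.1 applies to the remaining coordinates.

*Conclusion.* In every case the disturbance covariances are uniformly bounded and equal $\{1+o(1)\}I$ plus a matrix of bounded rank. Hence Assumptions 1 and 3(b) hold with $\kappa_0=\Omega_0=1$.

Each prior gives probability tending to one to a set of draws on which the bounds in Assumption 2 hold with fixed constants, and on which
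$$\max_{e,i}\|c_{e,i}\|^2\le C\log N,\qquad\max_{e,i}\|\delta_{e,i}\|^2\le CT\bar r^2\log N .$$
Since $T\bar r^2\log N=o(N\tau)$, every sequence of fixed draws from these sets satisfies Assumptions 1–3. Indices outside the subsequence can be filled with the null model of Case 1.

Suppose $\sqrt{NT}(\tilde\theta-\theta_0)\xrightarrow{d}N(0,s^2)$ along all such sequences. Then $P(\tilde\theta\le0)$ converges uniformly over these sets, to $1/2$ under the null and to $\Phi_0(-c/s)$ under the alternative. The same limits hold after averaging over the priors. The total variation bound then gives $1/2-\Phi_0(-c/s)\le C_0c^2$, which contradicts (B.1). ∎
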